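# The Qubit Cost of Verifying Variational Quantum Circuits Gate by Gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract interpretation certifies the robustness of a variational quantum circuit (VQC) by propagating a set of states through its gates. This loses precision, and the natural remedies are richer state domains, circuit rewriting and input splitting. We study how far they can go. We consider unitary circuits of unrestricted depth whose encoding gates rotate by the value of a feature, and we fix a classification margin. The analyses are *gatewise*: they may use any domain of states, but keep no relation between the state and the input.

For $n$ binary features encoded as $0$ and $\pi$, and any fixed radius $\epsilon<\pi/2$, one qubit realizes every labeling robustly. We prove that the worst-case number of qubits needed for a certifiable realization is $\Theta(n\log n)$. The lower bound holds for every state domain and every circuit for parity, and the ellipsoid domain attains it. For small radii we determine the worst-case certifiable radius of $q$ qubits to be $\sqrt{q/n}$ up to a factor $O(\sqrt{\log n})$, for $q$ between order $\log^2 n$ and $n$. With input splitting, parity needs $2^{\Omega(\epsilon^2n/q)}$ sub-boxes. Given enough qubits, ellipsoids certify every finite data set whose oppositely labeled boxes are disjoint modulo $2\pi$.

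## 1 Introduction

Variational quantum circuits classify classical data by using the features as rotation angles. Like neural networks, they can be misled by small changes of their input. Assolini, Marzari, Mastroeni and Di Pierro [1] introduced an abstract interpretation that rules out such attacks. It pushes an interval for each feature through the circuit, one gate at a time, and obtains intervals for the amplitudes. They showed that this analysis is sound but incomplete, and traced the loss to relations among amplitudes that intervals ignore. They recover some precision by splitting the input, and they suggest ellipsoids and circuit rewriting as next steps.

This leaves a basic question: which classifiers can be certified in this way, and at what price? A fair answer must allow both the best abstract domain and the best circuit for the task. The decisive resource is the number $q$ of qubits, since an analyzer like that of [1] stores $2^q$ amplitudes. Without certification, qubits can be traded for depth, because one qubit that re-uploads its data is a universal classifier [4].

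We show that this trade is lost under certification. We call an analysis *gatewise* if it computes a set of states after each gate from the previous set and the input box alone (Definition 3.1). Circuits are unitary and encode data as in [1], by Pauli rotations whose angle is a feature.

**Theorem 1.1.** *Fix a margin $\delta\in(0,1)$ and $\epsilon_0\in(0,\pi/2)$. Let $n\ge2$, and consider binary labelings of $\{0,\pi\}^n$ at a radius $0<\epsilon\le\epsilon_0$.*

1. *Every labeling is realized robustly by a VQC on one qubit.*
2. *Every VQC that a gatewise analysis certifies for parity has $\Omega(\epsilon^2n+\epsilon^4n\log n)$ qubits, whatever its depth.*
3. *Every labeling is realized by a VQC on $O(\epsilon^2n\log n+\log^2n)$ qubits that the ellipsoid domain certifies gatewise.*

*The constants depend only on $\delta$ and $\epsilon_0$. The circuits in (1) and (3) may be exponentially long.*

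At a fixed radius the price is therefore $\Theta(n\log n)$ qubits. Even one qubit per feature is not enough. For $q$ between a sufficiently large multiple of $\log^2n$ and $n$, the best radius at which all labelings can be certified lies between $\Omega(\sqrt{q/(n\log n)})$ and $O(\sqrt{q/n})$.

The reason is that a gatewise analysis must allow each occurrence of a feature to be perturbed separately. Random perturbations of this kind produce entropy whenever the circuit learns about its input, and $q$ qubits hold at most $q$ bits of entropy. Our main technical step shows that this cost is paid $\log n$ times over: once for each scale at which an input must be distinguished from a mixture of its neighbours.

The lower bounds do not cover analyses that track the state's symbolic dependence on a repeated feature. They also do not cover other encodings, such as trainable rescalings of the features.

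*Contributions and Structure.* Section 2 fixes notation. Section 3 defines **gatewise analyses** and characterizes what they can certify. Section 4 derives the one-qubit construction from known tools. Section 5 proves two **depth-independent lower bounds**, which apply to arbitrary real data, and extends one of them to **input splitting**. Section 6 proves that **ellipsoids are universal** and gives the **matching upper bound**.

## 2 Background

### 2.1 VQC-based Classifiers

We use the language of [1], in which a feature may be encoded any number of times. Its constant gates generate all unitaries up to phase [5]. After merging adjacent constant gates, a VQC on $q$ qubits consists of a unit vector $\psi_0$ and operators

$$U_t(\theta)=V_t\,e^{-\iota\theta G_t/2},\qquad t=1,\dots,m.$$

Here $\iota^2=-1$, $V_t$ is a constant unitary, and $G_t$ is a Pauli operator on one qubit. Gate $t$ encodes feature $i_t\in\{1,\dots,n\}$. With $Z$ acting on the output qubit, put

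$$o(\theta_1,\dots,\theta_m)=\psi^\dagger Z\psi,\qquad \psi=U_m(\theta_m)\cdots U_1(\theta_1)\psi_0 .$$

On input $x\in\mathbb R^n$ the circuit runs with $\theta_t=x_{i_t}$, and $o$ is the difference of the two class probabilities.

A *data set* is a finite $\mathcal X\subset\mathbb R^n$ with a labeling $f:\mathcal X\to\{\pm1\}$. Write $B(x,\epsilon)=\prod_i[x_i-\epsilon,x_i+\epsilon]$. The circuit realizes $f$ *robustly*, at radius $\epsilon$ and margin $\delta$, if $f(x)\,o\ge\delta$ on every input in $B(x,\epsilon)$, for each $x\in\mathcal X$. Throughout, $0<\epsilon<\pi/2$ and $0<\delta<1$. *Parity* is the labeling $\chi(x)=\prod_i\cos x_i$ of $\{0,\pi\}^n$.

### 2.2 Entropy

For positive definite matrices of any trace, let $S(A)=-\operatorname{tr}A\ln A$ and $D(A\|B)=\operatorname{tr}A(\ln A-\ln B)$. We use three standard facts [6]:

- $D$ is jointly convex.
- Density matrices on $q$ qubits have entropy in $[0,q\ln2]$.
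- Density matrices satisfy Pinsker's inequality, $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$.

For Hermitian $\Delta$, the resolvent formula for the logarithm gives

$$\|\Delta\|_A^2:=-\frac{d^2}{du^2}S(A+u\Delta)\Big|_{u=0}=\int_0^\infty\operatorname{tr}\big[(\Delta(A+\tau)^{-1})^2\big]\,d\tau. \tag{1}$$

The function

$$J(A,B)=S(A+B)-S(A)-S(B)=D(A\|A+B)+D(B\|A+B)$$

is jointly convex. Its second derivative along $\Delta$ in the first argument is $\|\Delta\|_A^2-\|\Delta\|_{A+B}^2$. Hence $\|\Delta\|_A^2$ does not increase when $A$ increases in the semidefinite order $\preceq$.

## 3 Gatewise Analyses

**Definition 3.1.** A *gatewise certificate* for a box $B=\prod_iB_i$, a label $y$ and a margin $\delta$ is a sequence of sets of vectors $\mathcal K_0,\dots,\mathcal K_m$ such that:

1. $\psi_0\in\mathcal K_0$;
2. $U_t(\theta)\mathcal K_{t-1}\subseteq\mathcal K_t$ for all $t$ and all $\theta\in B_{i_t}$;
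3. $y\,\psi^\dagger Z\psi\ge\delta$ for every unit vector $\psi\in\mathcal K_m$.

A VQC is *certifiable* on $(\mathcal X,f)$ at radius $\epsilon$ and margin $\delta$ if each $B(x,\epsilon)$ has such a certificate with label $f(x)$.

The sets need not be convex or computable. The interval semantics of [1] has this form, including its clipping and its fusion of constant gates: take the unit vectors in each concretization. The same is true if the amplitude intervals are replaced by any other sound domain of states. In [1] any positive margin is accepted, so we keep the dependence on $\delta$ explicit in the lower bounds.

**Proposition 3.2.** *A gatewise certificate exists if and only if $y\,o(\theta)\ge\delta$ for all $\theta\in\prod_tB_{i_t}$.*

*Proof.* By induction, $\mathcal K_t$ contains every state reached after $t$ gates with such angles. Conversely, the sets of these states satisfy (1) and (2), and they satisfy (3) under the stated condition. ∎

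Thus, when each feature is encoded once, certifiability is the same as robustness. With repeated features they differ.

**Example 3.3.** The one-qubit circuit $(Z\,\mathrm{Rx}[x]\,Z\,\mathrm{Rx}[x])^k$ is the identity for every $x$. Separate perturbations of its gates produce every rotation angle in $[-2k\epsilon,2k\epsilon]$. So it has no certificate once $2k\epsilon\ge\pi/2$. Here rewriting removes the problem. Section 5 shows that, for other classifiers, no rewriting on few qubits can.

## 4 Robust Classification on One Qubit

The next proposition is part (1) of Theorem 1.1. It combines the quantum signal processing of Low, Yoder and Chuang, in the form given in [7], with Barrington's commutator method [8, 9].

**Proposition 4.1.** *For all $\epsilon<\pi/2$ and $\delta<1$, every labeling of $\{0,\pi\}^n$ is realized robustly on one qubit.*

*Proof.* Let $P$ be an odd and $Q$ an even real polynomial with $P(a)^2+(1-a^2)Q(a)^2\le1$ on $[-1,1]$. By [7, Theorems 3 and 5], some product $U(\theta)\in SU(2)$ of constant gates and gates $e^{\iota\theta X/2}=Z\,\mathrm{Rx}[\theta]\,Z$ satisfies

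$$\operatorname{Re}U_{00}=P(\cos\tfrac\theta2),\qquad \operatorname{Im}U_{01}=Q(\cos\tfrac\theta2)\sin\tfrac\theta2 .$$

These identities hold for all real $\theta$ by analyticity.

Since $\sin\frac\epsilon2<\cos\frac\epsilon2$, there are continuous functions $P$ and $Q$ with the required parities and bound, and with disjoint supports, such that $P=1$ for $a\ge\cos\frac\epsilon2$ and $Q\sqrt{1-a^2}=1$ for $|a|\le\sin\frac\epsilon2$. Scale them down slightly and approximate them by polynomials of the same parities. Then $U(\theta)$ is as close as we wish to $\mathbb 1$ for $|\theta|\le\epsilon$, and to $\iota X$ for $|\theta-\pi|\le\epsilon$.

Call $b:\{0,\pi\}^n\to\{0,1\}$ *realizable* if, for every $g\in SU(2)$, circuits approximate $g^{b(x)}$ arbitrarily well, uniformly on the boxes $B(x,\epsilon)$. The circuit $Ue^{\iota\alpha Z}U^\dagger e^{-\iota\alpha Z}$ approximates $\mathbb 1$ near $0$ and $e^{-2\iota\alpha Z}$ near $\pi$. Every $g$ is conjugate to some $e^{-2\iota\alpha Z}$. So each input bit is realizable, and every $g$ is a commutator $[g_1,g_2]$.

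The identities $g^{1-b}=g\,(g^{-1})^b$ and $g^{bb'}=[g_1^b,g_2^{b'}]$ give closure under negation and conjunction. Hence every $b$ is realizable. Take $b=(1-f)/2$ and $g=\iota X$, and start from $|0\rangle$. ∎

## 5 On the Precision of Gatewise Analyses

Run the circuit with angles $\theta_t=x_{i_t}\pm\epsilon$, where the signs are independent and uniform. Let $\rho_t(x)$ be the averaged density matrix after $t$ gates, and put $\bar o(x)=\operatorname{tr}Z\rho_m(x)$. By Proposition 3.2, a certifiable circuit satisfies

$$f(x)\,\bar o(x)\ge\delta\qquad(x\in\mathcal X). \tag{2}$$

Fix a gate with generator $G$. Split a matrix into its *even* and *odd* parts,

$$A^{\mathrm e}=\tfrac12(A+GAG),\qquad A^{\mathrm o}=\tfrac12(A-GAG).$$

Let $R_\theta$ be conjugation by $e^{-\iota\theta G/2}$. It fixes even matrices, preserves oddness, and satisfies $R_\theta A^{\mathrm o}=\cos\theta\,A^{\mathrm o}+\sin\theta\,R_{\pi/2}A^{\mathrm o}$. With $\lambda=\cos\epsilon$, the averaged gate is therefore

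$$A\longmapsto V_t\big(A^{\mathrm e}+\lambda R_{x_{i_t}}A^{\mathrm o}\big)V_t^\dagger. \tag{3}$$

### 5.1 Certifiable Classifiers Have Low Degree

**Theorem 5.1.** *If a $q$-qubit VQC is certifiable on $(\mathcal X,f)$, then $f$ agrees on $\mathcal X$ with the sign of a trigonometric polynomial of total degree at most*

$$\epsilon^{-2}\Big(q\ln2+2\ln\frac1{\delta\sin\epsilon}\Big).$$

*Moreover, every $q$-qubit VQC satisfies*

$$\big|\mathbb E_{x\in\{0,\pi\}^n}\,\chi(x)\bar o(x)\big|\le2^{q/2}e^{-n\epsilon^2/2}. \tag{4}$$

*In particular, certifying parity requires $q\ln2+2\ln(1/\delta)\ge\epsilon^2n$.*

*Proof.* Replace $\lambda$ in (3) by a complex variable $z$. Then $\bar o(x)$ becomes a polynomial $g_x(z)=\sum_jc_j(x)z^j$, where $c_j$ is a real trigonometric polynomial of total degree at most $j$.

Even and odd matrices are orthogonal in the Hilbert–Schmidt inner product. So each map (3) is a contraction in that norm when $|z|\le1$. It follows that $|g_x(z)|\le\|Z\|_2=2^{q/2}$ on the unit disc, and Parseval's identity gives $\sum_jc_j(x)^2\le2^q$. By Cauchy–Schwarz,

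$$\Big|\bar o(x)-\sum_{j\le k}c_j(x)\lambda^j\Big|\le\frac{2^{q/2}\lambda^{k+1}}{\sin\epsilon}.$$

Since $\lambda\le e^{-\epsilon^2/2}$, this is less than $\delta$ when $k$ is the integer part of the stated degree. The first claim follows from (2).

For $j<n$, each monomial of $c_j$ omits a feature and so is uncorrelated with $\chi$. Thus $\mathbb E_x\chi(x)g_x(z)$ vanishes to order $n$ at $0$. The Schwarz lemma bounds it by $2^{q/2}\lambda^n$ at $z=\lambda$, which gives (4). ∎

### 5.2 The Entropy Cost of Distinguishing Neighbours

The logarithmic factor needs a finer argument. The following lemma says that a convex potential whose curvature is dominated by that of entropy can grow only as fast as entropy is produced.

**Lemma 5.2.** *Let $F$ be a smooth, jointly convex function of tuples $A=(A_0,\dots,A_a)$ of positive definite matrices, invariant under conjugating all entries by one unitary. Suppose that its second derivative along any $\Delta$ in entry $j$ is everywhere at most $\|\Delta\|_{A_j}^2$. Fix a gate and an angle $\varphi$, and put*

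$$A_j'=A_j^{\mathrm e}+\lambda R_\varphi A_j^{\mathrm o},\qquad A_k'=A_k^{\mathrm e}+\lambda A_k^{\mathrm o}\quad(k\ne j).$$

*Then*

$$F(A')-F(A)\le\frac{S(A_j')-S(A_j)}{(1-\lambda)^2}.$$

*Proof.* We first bound the curvature of entropy. For complex $|\zeta|\le1$ let

$$\sigma(\zeta)=A_j^{\mathrm e}+(\operatorname{Re}\zeta)A_j^{\mathrm o}+(\operatorname{Im}\zeta)R_{\pi/2}A_j^{\mathrm o}.$$

Then $\sigma(ue^{\iota\alpha})=R_\alpha\sigma(u)$ for real $u$. Each $\sigma(\zeta)$ is a mixture of conjugates of $A_j$, so it is positive definite. Also $-S(\sigma(\zeta))=h(|\zeta|)$, where $h(u)=-S(\sigma(u))$ is an even function. By (1),

$$h''(u)=\int_0^\infty\operatorname{tr}\big[Y_\tau^2(\mathbb 1+uY_\tau)^{-2}\big]d\tau,\qquad Y_\tau=(A_j^{\mathrm e}+\tau)^{-1/2}A_j^{\mathrm o}(A_j^{\mathrm e}+\tau)^{-1/2}.$$

Each $Y_\tau$ is Hermitian with norm below $1$, so $h''$ is convex. Being even, it is nondecreasing on $[0,1]$.

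The Hessian of $\zeta\mapsto h(|\zeta|)$ has eigenvalues $h''(|\zeta|)$ and $h'(|\zeta|)/|\zeta|\le h''(|\zeta|)$. The odd matrix $\Delta=\sigma(e^{\iota\varphi})-\sigma(1)$ corresponds to a displacement of $\zeta$ of length at most $2$. Therefore

$$\|\Delta\|_{\sigma(\zeta)}^2\le4h''(u)\qquad\text{whenever }|\zeta|\le u\le1. \tag{5}$$

Now regard $\Delta$ as a tuple supported in entry $j$. For $s\in[0,1]$ put

$$v_s=A^{\mathrm o}+s\Delta,\qquad\mu_s=1-(1-\lambda)s.$$

The path $A^{\mathrm e}+\mu_sv_s$ leads from $A$ to $A'$. For $u\in[0,1]$, the tuple $A^{\mathrm e}+uv_s$ is positive definite, and its entry $j$ is $\sigma(\zeta)$ for some $|\zeta|\le u$. Let $H_{u,s}$ be the Hessian of $F$ at this tuple. It is a positive semidefinite bilinear form, and $H_{u,s}(\Delta,\Delta)\le4h''(u)$ by (5).

Conjugation by $G$ gives $F(A^{\mathrm e}+w)=F(A^{\mathrm e}-w)$ for odd $w$. So the derivative of $F$ at $A^{\mathrm e}$ vanishes in odd directions. Integrating the Hessian along the ray from $A^{\mathrm e}$, and then completing the square, we get

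$$\begin{aligned}
\frac d{ds}F(A^{\mathrm e}+\mu_sv_s)&=\int_0^{\mu_s}\big[\mu_sH_{u,s}(v_s,\Delta)-(1-\lambda)H_{u,s}(v_s,v_s)\big]\,du\\
&\le\int_0^{\mu_s}\frac{H_{u,s}(\Delta,\Delta)}{4(1-\lambda)}\,du\;\le\;\frac{h'(\mu_s)}{1-\lambda}.
\end{aligned}$$

The integral of the last expression over $s$ is $(h(1)-h(\lambda))/(1-\lambda)^2$. Finally, $h(1)-h(\lambda)=S(A_j')-S(A_j)$. ∎

Let $\operatorname{diff}(x,y)$ be the set of features on which $x$ and $y$ differ.

**Theorem 5.3.** *Let a $q$-qubit VQC be certifiable on $(\mathcal X,f)$. Assign to each $x\in\mathcal X$ a possibly empty set $N(x)\subseteq\mathcal X$ of points with the opposite label, and let $\mathcal Y=\bigcup_xN(x)$ be nonempty. Suppose that the sets $\operatorname{diff}(x,y)$ with $y\in N(x)$ are pairwise disjoint for each fixed $x$, and also for each fixed $y$. Then*

$$q\ \ge\ \frac{\delta^2(1-\cos\epsilon)^2}{3\ln2}\cdot\frac1{|\mathcal Y|}\sum_{x\in\mathcal X}|N(x)|\log_2\big(|N(x)|+1\big).$$

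*Proof.* Mix the initial state with weight $\eta$ of the maximally mixed state. This makes all $\rho_t(x)$ positive definite and multiplies the margin in (2) by $1-\eta$. We let $\eta\to0$ at the end, and omit it from the notation.

*The budget.* The maps (3) are mixtures of unitary conjugations, so they never decrease entropy. Let $E(x,y)$ be the sum of $S(\rho_t(y))-S(\rho_{t-1}(y))$ over the gates with $i_t\in\operatorname{diff}(x,y)$. Disjointness for fixed $y$ gives

$$\sum_x\sum_{y\in N(x)}E(x,y)\le|\mathcal Y|\,q\ln2. \tag{6}$$

*The potential.* Fix $x$ with $N(x)\ne\varnothing$, and let $a=2^\ell$ be the largest power of two not exceeding $|N(x)|$. Choose distinct $y_1,\dots,y_a\in N(x)$. Let $I$ range over the dyadic subintervals of $\{1,\dots,a\}$, of all sizes $1,2,\dots,2^\ell$. Define

$$F(\rho,\sigma_1,\dots,\sigma_a)=\sum_IJ\big(M_I,|I|\rho\big),\qquad M_I=\sum_{j\in I}(\sigma_j+\rho).$$

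This function is smooth, jointly convex and unitarily invariant. Let $\{j\}=I_0\subset\dots\subset I_\ell$ be the intervals containing $j$. The second derivative of $F$ along $\Delta$ in $\sigma_j$ is

$$\sum_{k=0}^\ell\Big(\|\Delta\|^2_{M_{I_k}}-\|\Delta\|^2_{M_{I_k}+|I_k|\rho}\Big).$$

Since $M_{I_{k+1}}\succeq M_{I_k}+|I_k|\rho$, each positive term after the first is at most the preceding subtracted term. So the sum is at most $\|\Delta\|^2_{M_{I_0}}\le\|\Delta\|^2_{\sigma_j}$. Thus Lemma 5.2 applies to every $\sigma_j$, with no loss from the number of scales.

*Its growth is bounded by entropy.* Put $F_t=F(\rho_t(x),\rho_t(y_1),\dots,\rho_t(y_a))$. If $i_t$ lies in no set $\operatorname{diff}(x,y_j)$, all entries undergo the same mixture of unitaries. Then $F_t\le F_{t-1}$ by convexity and invariance.

Otherwise $i_t$ lies in exactly one set $\operatorname{diff}(x,y_j)$. By invariance we may remove the common unitary $U_t(x_{i_t})$. What remains is the step of Lemma 5.2, with $\varphi=(y_j-x)_{i_t}$. Summing over the gates,

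$$F_m-F_0\le\frac1{(1-\lambda)^2}\sum_{j=1}^aE(x,y_j). \tag{7}$$

*Every scale contributes to its growth.* For an interval $I$ let $\bar\sigma$ be the mean of the $\sigma_j$ with $j\in I$. Put $\nu=(\bar\sigma+\rho)/2$ and $\omega=(\bar\sigma+2\rho)/3$. For density matrices,

$$J(M_I,|I|\rho)=|I|\Big(2D(\nu\|\omega)+D(\rho\|\omega)+\ln\tfrac4{27}\Big).$$

At time $0$ all states coincide, so both divergences vanish. At time $m$, (2) gives $\|\bar\sigma-\rho\|_1\ge2\delta$. We have $\nu-\omega=(\bar\sigma-\rho)/6$ and $\rho-\omega=(\rho-\bar\sigma)/3$. Pinsker's inequality then gives

$$2D(\nu\|\omega)+D(\rho\|\omega)\ge\frac{\delta^2}9+\frac{2\delta^2}9=\frac{\delta^2}3.$$

Since $\sum_I|I|=a(\ell+1)$, we obtain $F_m-F_0\ge a(\ell+1)\delta^2/3$.

Combine this with (7) and average over the choice of $y_1,\dots,y_a$. As $\ell+1\ge\log_2(|N(x)|+1)$,

$$\sum_{y\in N(x)}E(x,y)\ge\frac{\delta^2(1-\lambda)^2}3\,|N(x)|\log_2\big(|N(x)|+1\big).$$

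Sum over $x$ and apply (6). ∎

**Corollary 5.4.** *Suppose that a vertex of $\{0,\pi\}^n$ has on average $s$ oppositely labeled neighbours. Then certifying the labeling requires*

$$q\ge\frac{\delta^2(1-\cos\epsilon)^2}{3\ln2}\,s\log_2(s+1).$$

*For fixed $\epsilon$ and $\delta$, parity, majority on an odd number of features, and all but a vanishing fraction of labelings require $\Omega(n\log n)$ qubits.*

*Proof.* Let $N(x)$ consist of the oppositely labeled neighbours of $x$, and use the convexity of $a\log_2(a+1)$. Parity has $s=n$. In a random labeling the edges are bichromatic pairwise independently with probability $1/2$, so $s\ge n/3$ with probability tending to $1$. For majority, apply Theorem 5.3 to the two middle layers, where each vertex has $(n+1)/2$ such neighbours. ∎

Theorem 5.1 and Corollary 5.4 together prove part (2) of Theorem 1.1.

### 5.3 The Limits of Iterative Refinement

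Refinement as in [1] covers a box by sub-boxes and certifies each separately. The next bound holds for every splitting strategy.

**Theorem 5.5.** *Fix a $q$-qubit VQC and $L\ge2$. Suppose that for every $x\in\{0,\pi\}^n$, the box $B(x,\epsilon)$ is a union of at most $L$ sub-boxes, each having a gatewise certificate with label $\chi(x)$ and margin $\delta$. Then*

$$\log_2L>\frac{\delta n}{4(\kappa+1)},\qquad\text{where }\kappa=\frac{q\ln2+2\ln(2/\delta)}{\epsilon^2}.$$

*For fixed $\delta$, this gives $L=2^{\Omega(\epsilon^2n/q)}$ and $L\,2^q=2^{\Omega(\epsilon\sqrt n)}$.*

*Proof.* Assign each corner $x+\epsilon s$, with $s\in\{\pm1\}^n$, to a sub-box of $B(x,\epsilon)$ containing it. Call feature $i$ *cut* for $(x,s)$ if side $i$ of that sub-box is shorter than $2\epsilon$.

A sub-box with $c$ cut features receives at most a fraction $2^{-c}$ of the corners. For fixed $x$ and uniform $s$, the expected number of cut features is therefore at most the Shannon entropy of the assigned sub-box. This is at most $\log_2L$.

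Put $k=\lfloor\delta n/(4\log_2L)\rfloor$. It suffices to show $k\le\kappa$, so assume $k\ge1$. Choose $x$, $s$ and a set $\mathcal A$ of $k$ features independently and uniformly. The probability that $\mathcal A$ contains a cut feature is at most $\delta/4$. Hence we can fix $s$, $\mathcal A$ and the coordinates of $x$ outside $\mathcal A$ so that this happens for at most a fraction $\delta/4$ of the remaining $2^k$ vertices.

Freeze each feature $i\notin\mathcal A$ at $x_i+\epsilon s_i$. This gives a $q$-qubit VQC with $k$ features. At a vertex with no cut feature in $\mathcal A$, one certified sub-box contains the frozen values and the full intervals on $\mathcal A$. There the new circuit satisfies $\chi\,\bar o\ge\delta$, by Proposition 3.2. At the other vertices $\chi\,\bar o\ge-1$.

The correlation with parity on $k$ features thus has magnitude at least $(1-\delta/4)\delta-\delta/4\ge\delta/2$. Now (4) gives $k\le\kappa$. ∎

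Consequently, at a fixed radius and margin, an analyzer that stores $2^q$ amplitudes for each sub-box takes time $2^{\Omega(\sqrt n)}$ on some input, for every circuit realizing parity.

## 6 Recovering Precision with Ellipsoids

A matrix $C\succeq0$ describes the ellipsoid $\{\psi:\psi\psi^\dagger\preceq C\}$. Constant gates transform it exactly, by conjugation.

**Definition 6.1.** Let $\Pi$ project onto the wrong value of the output qubit. An *ellipsoid certificate* for a box $B$ consists of matrices $C_0,\dots,C_m$ with

$$\psi_0\psi_0^\dagger\preceq C_0,\qquad U_t(\theta)C_{t-1}U_t(\theta)^\dagger\preceq C_t\quad(\theta\in B_{i_t}),\qquad\Pi C_m\Pi\preceq\tfrac{1-\delta}2\mathbb 1 .$$

This is a gatewise certificate with margin $\delta$. For $B=B(x,\epsilon)$, substitute $u=\tan((\theta-x_{i_t})/2)$. Each gate condition then says that a quadratic matrix polynomial is positive semidefinite on an interval, which is a semidefinite constraint [12]. So the search for a certificate is one semidefinite program of size polynomial in $m$ and $2^q$.

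### 6.1 From Noisy Programs to Certificates

We build circuits from permutations of basis states and *reads*. A read has a feature with value $\theta$, a constant offset $\varphi$, a probe qubit, and a condition on the basis values of the other qubits. With $\alpha=\theta+\varphi$, it applies $e^{\iota\alpha/2}\mathrm{Rx}[\alpha]$ to the probe if the condition holds, and does nothing otherwise.

A read equals $e^{\iota\alpha P}$, where $P$ is the projector for the condition tensored with $|-\rangle\langle-|$ on the probe. It can be implemented with one encoding gate and one reusable spare qubit in state $|0\rangle$. Apply $P\otimes X+(\mathbb 1-P)\otimes\mathbb 1$, then $\mathrm{Rz}[\alpha]$ on the spare qubit, and then the first unitary again. This gives $e^{\iota\alpha P}$ up to a global phase.

A *run* follows basis states through such a circuit, starting from $0\cdots0$. A read is *active* on the run if its condition holds. At an active read, an adversary who knows the run so far chooses $\theta$ in the feature's interval. The probe then flips with probability $\sin^2(\alpha/2)$.

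**Lemma 6.2.** *Fix a box and a label. Suppose that runs start out good, may turn bad only at active reads, and stay bad afterwards. Assume that:*

1. *there is a fixed set of $R$ reads such that a good run finds a read active exactly when it belongs to this set;*
2. *distinct good runs of equal length end in distinct basis states;*
3. *complete good runs output the label;*
4. *under every adversary, the run turns bad with probability at most $\eta$, where $\eta>0$.*

*If $8R\eta\le1-\delta$, then the circuit has an ellipsoid certificate.*

*Proof.* For a good run $e$, let $w(e)$ be $\eta$ plus the largest probability, over adversaries, that it later turns bad. For a run that has just turned bad, let $w=1+\eta$. The empty run has value $w_0\le2\eta$. Write $|e\rangle$ for the last state of $e$. At a point of the circuit preceded by $j$ of the $R$ reads, set

$$C=\sum_{e\text{ good}}\frac{w_0}{w(e)}|e\rangle\langle e|+4\eta j\,\mathbb 1 .$$

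Initially this is $|0\rangle\langle0|$. Permutations and inactive reads transform it exactly, and its last term is invariant under every unitary.

At an active read, $|e\rangle$ becomes $v=a_0|e0\rangle+a_1|e1\rangle$, where $e0$ and $e1$ are the two extensions of $e$. For every admissible angle, the definition of $w$ gives $|a_0|^2w(e0)+|a_1|^2w(e1)\le w(e)$. By Cauchy–Schwarz,

$$\frac{vv^\dagger}{w(e)}\preceq\frac{|e0\rangle\langle e0|}{w(e0)}+\frac{|e1\rangle\langle e1|}{w(e1)}.$$

Multiply by $w_0$ and sum over $e$. Each bad extension has coefficient at most $2\eta$, and by (2) each basis state arises from at most two extensions. The bad terms therefore sum to at most $4\eta\mathbb 1$. This proves the gate condition for the read. Since a read contains only one encoding gate, conjugating by its constant gates gives the condition of Definition 6.1.

At the end, (3) gives $\Pi C\Pi\preceq4\eta R\,\mathbb 1\preceq\frac{1-\delta}2\mathbb 1$. ∎

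### 6.2 Universality

**Theorem 6.3.** *Let $(\mathcal X,f)$ be a data set whose oppositely labeled boxes $B(x,\epsilon)$ are disjoint modulo $2\pi$. For every $\delta<1$, some VQC has ellipsoid certificates for all its boxes.*

The disjointness condition is necessary even for robustness.

*Proof.* For each oppositely labeled pair, choose a feature on which the two boxes give disjoint arcs of the circle. A line separates these arcs strictly. So, for some offset $\varphi$, the values of $\sin^2((\theta+\varphi)/2)$ on the two arcs lie on opposite sides of a threshold. Let $\gamma>0$ be the smallest distance to the threshold over all pairs.

Hold a match for each pair. Read its feature unconditionally into $r$ fresh probes, and decide the winner by comparing the fraction of flipped probes with the threshold. A final permutation outputs $+1$ exactly when some positive point has won all its matches.

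For the box of $x$, call a run good while $x$ has lost no match. Conditions (1) and (2) are immediate. Condition (3) is clear if $x$ is positive. If $x$ is negative, it holds because $x$ has beaten every positive point. The Azuma–Hoeffding inequality gives (4) with $\eta=|\mathcal X|e^{-2\gamma^2r}$. Since $R\le|\mathcal X|^2r$, Lemma 6.2 applies for large $r$. ∎

### 6.3 Matching the Lower Bound

To save qubits we store only the read errors, and uncompute the values read in the manner of Bennett [13].

**Theorem 6.4.** *Fix $\delta<1$ and $\epsilon_0<\pi/2$, and let $\epsilon\le\epsilon_0$. If a labeling of $\{0,\pi\}^n$ has a decision tree of depth $T\ge2$, then some VQC on $O(\epsilon^2T\log T+\log^2T)$ qubits has ellipsoid certificates for all its boxes.*

*Proof.* A certificate remains valid at smaller radii. So we may assume $\epsilon_0\ge1/2$ and $\epsilon\ge1/T$. Pad the tree so that every path makes exactly $T$ tests. Let $r$ be the least odd positive integer with $64T^2r\sin^r\epsilon\le1-\delta$, and put

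$$p=\sin^2\tfrac\epsilon2,\qquad R=2Tr,\qquad\eta=\frac{1-\delta}{8R},\qquad k=\Big\lceil2pR+\log_2\frac2\eta\Big\rceil .$$

*Registers.* Besides the output and spare qubits, the circuit has three registers:

- a control $c\in\{0,\dots,T\}$;
- probes $b\in\{0,1\}^r$;
- a log $g$, which is a string of $2T$ blocks of $r$ bits with Hamming weight $|g|\le k$.

The log is stored by its index among such strings, with index $0$ for the zero string. We use two involutions of the basis states, which fix unused register values:

- $\mathrm{Store}_j$ exchanges $b$ with block $j$ of the log if $|b|+|g|\le k$, and otherwise does nothing.
- $\mathrm{Fold}_d$ exchanges the values $(0,b)$ and $(d,\bar b)$ of the control and probes whenever $b$ has majority $1$. Here $\bar b$ is the complement of $b$.

*The circuit.* It is the unrolling of $\mathrm{Visit}(\text{root})$. At a leaf labeled $-1$, $\mathrm{Visit}$ flips the output if $c=0$. At other leaves it does nothing. Now let $u$ be a node making the $d$-th test of its path, on feature $i$, with children $u_0$ and $u_1$. Then $\mathrm{Visit}(u)$ has four steps.

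1. If $c=0$, read feature $i$ into each probe, with offset $0$.
2. Apply $\mathrm{Fold}_d$. Then apply $\mathrm{Store}_{2d-1}$ if $c\in\{0,d\}$.
3. Apply $\mathrm{Visit}(u_0)$, exchange the control values $0$ and $d$, apply $\mathrm{Visit}(u_1)$, and exchange them again.
4. Apply $\mathrm{Fold}_d$. If $c=0$, read feature $i$ into each probe and apply $\mathrm{Store}_{2d}$.

By induction from the leaves, $\mathrm{Visit}(u)$ has no active read and no effect on states with $1\le c<d$.

*Good runs.* Fix the box of $x$. An active read of feature $i$ is an *error* if it flips the probe although $x_i=0$, or fails to flip it although $x_i=\pi$. Call a run good while it has at most $k$ errors in total and fewer than $r/2$ in each batch of $r$ reads.

We claim the following by induction from the leaves. Suppose a good run enters $\mathrm{Visit}(u)$ with $c=0$, $b=0^r$, and blocks $2d-1,\dots,2T$ empty. Then it is active only along the path of $x$ below $u$, applies the action of that path's leaf, and leaves with $c=0$ and $b=0^r$. It changes no earlier block of the log.

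Let $a=x_i/\pi$. Step 1 produces $b=a^r\oplus e$, where $e$ is the error pattern of the batch. As $|e|<r/2$, step 2 sets $c=ad$, moves $e$ to the log, and clears the probes. In step 3, the child $u_a$ is visited with $c=0$ and the other child with $c=d$. The control ends at $ad$. In step 4, $\mathrm{Fold}_d$ gives $(c,b)=(0,a^r)$. The second batch then leaves only its own error pattern in the probes, and this moves to the log. Both stores succeed because the run has at most $k$ errors. This proves the claim.

The claim gives conditions (1) and (3) of Lemma 6.2. Just before an active read, its probe has the same value on all good runs. So distinct good runs have distinct extensions, which gives (2).

*Failure probability.* Given the past, each active read errs with probability at most $p<1/2$. The exponential-moment bound shows that a batch has at least $r/2$ errors with probability at most $(4p(1-p))^{r/2}=\sin^r\epsilon$. Over the $2T$ batches this totals at most $\eta/2$. Similarly, the number of errors exceeds $k$ with probability at most $(1+p)^R2^{-k}\le\eta/2$. Thus (4) holds, and Lemma 6.2 gives the certificate.

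*Qubits.* The number of logs is $\sum_{j\le k}\binom Rj\le(1+p)^Rp^{-k}$. For $1/T\le\epsilon\le\epsilon_0$ we have $\log(1/p)=\Theta(\log(1/\sin\epsilon))$, and both are $O(\log T)$. The choice of $r$ then gives $r\log(1/p)=O(\log T)$. So the log occupies

$$O\big((pTr+\log T)\log(1/p)\big)=O(\epsilon^2T\log T+\log^2T)$$

qubits. The other registers occupy $O(\log T)$. ∎

Taking $T=n$ proves part (3) of Theorem 1.1. We also obtain bounds for each individual labeling.

**Corollary 6.5.** *Fix $\epsilon$ and $\delta$. If a labeling of $\{0,\pi\}^n$ has minimum decision-tree depth $T\ge2$, then the least number of qubits of a certifiable VQC for it lies between $\Omega(T^{1/3})$ and $O(T\log T)$.*

*Proof.* The upper bound is Theorem 6.4. Decision-tree depth is at most the cube of block sensitivity [10]. So some vertex $y$ has at least $T^{1/3}$ oppositely labeled vertices $x$ with pairwise disjoint sets $\operatorname{diff}(x,y)$. Apply Theorem 5.3 with $N(x)=\{y\}$ for these vertices and $N(x)=\varnothing$ for all others. ∎

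## 7 Related Work

*Certified expressiveness.* Baader, Mirman and Vechev [2] and Wang et al. [3] proved universal approximation theorems for interval-certified neural networks. The practice of optimizing over the model for a given analysis comes from that work. Theorem 6.3 is a counterpart for VQCs on finite data sets.

*VQC verification.* The language and the style of analysis studied here come from [1], which proposes Feret's ellipsoid domain [11] as future work. Andrews, Kim and Mishra [14] train VQCs against interval and affine bounds. Affine arithmetic is gatewise when each encoding gate receives fresh noise symbols, but need not be when symbols are shared. Guan, Fang and Ying [15] verify robustness to perturbations of a quantum input state. We know of no earlier qubit lower bound for certification that holds for all state domains and all depths.

*Data re-uploading.* One-qubit universality is due to Pérez-Salinas et al. [4]. Jerbi et al. [16] use parities to prove linear qubit lower bounds for linear quantum models, which re-uploading avoids. Wang, Tao and Wu [17] show that deep encodings can lose predictive power on average over the data. Our bounds apply to re-uploading circuits themselves, with arbitrary gates between uploads.

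*Noisy computation.* The use of entropy as a budget for noisy reversible circuits is due to Aharonov, Ben-Or, Impagliazzo and Nisan [18]. Ben-Or, Gottesman and Hassidim [19] apply it to dephasing. In those models every qubit is noisy at every step. In ours only the encoding gates are noisy, so a circuit can store and process information indefinitely at no cost. Length-independent potential arguments also appear for regular branching programs [20]. Fontana et al. [21] truncate the Fourier series of noisy VQCs, with error averaged over independent parameters. Theorem 5.1 uses the same damping, but its error bound is uniform and allows repeated features.

Feige, Raghavan, Peleg and Upfal [22] proved that parity needs $\Omega(n\log n)$ classical noisy queries, and Gu, Li and Xu [23] extended this to broad classes of functions. Quantum query lower bounds with faulty or dephasing oracles appear in [24–26]. Those results count queries. Theorem 5.3 bounds quantum memory when queries are unlimited, and so cannot rely on a bounded transcript. Lemma 5.2 and the telescoping potential take its place.

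## 8 Conclusion

For $n$ binary features at a fixed radius and margin, robust classification needs one qubit, while gatewise certification needs $\Theta(n\log n)$ in the worst case. Ellipsoids reach this bound. No richer domain of states improves its order, and neither does rewriting within the language. Input splitting can reduce the number of qubits for parity only at the cost given by Theorem 5.5. To avoid these bounds for this language, a verifier must remember that repeated occurrences of a feature have the same value.

*Future Directions.* For small radii, a factor of up to $\log n$ separates our qubit bounds, apart from the additive $\log^2n$ term. Trainable rescalings of the features weaken the noise at each gate and call for a different argument. It also remains open how much relational information between inputs and states an analysis needs in order to escape the lower bounds.

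## References

[1] N. Assolini, L. Marzari, I. Mastroeni, A. Di Pierro. Formal verification of variational quantum circuits. arXiv:2507.10635, 2025.

[2] M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR, 2020.

[3] Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. POPL, 2022.

[4] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, J. I. Latorre. Data re-uploading for a universal quantum classifier. *Quantum* 4, 2020.

[5] A. Barenco et al. Elementary gates for quantum computation. *Phys. Rev. A* 52, 1995.

[6] J. Watrous. *The Theory of Quantum Information.* Cambridge University Press, 2018.

[7] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838, 2018.

[8] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38, 1989.

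[9] F. Ablayev, C. Moore, C. Pollett. Quantum and stochastic branching programs of bounded width. ICALP, 2002.

[10] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48, 2001.

[11] J. Feret. Static analysis of digital filters. ESOP, 2004.

[12] H. Dette, W. J. Studden. Matrix measures, moment spaces and Favard's theorem for the interval [0,1] and [0,∞). *Linear Algebra Appl.* 345, 2002.

[13] C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.

[14] E. Andrews, N. Kim, P. Mishra. Quantum interval bound propagation for certified training of quantum neural networks. arXiv:2605.00747, 2026.

[15] J. Guan, W. Fang, M. Ying. Robustness verification of quantum classifiers. arXiv:2008.07230, 2020.

[16] S. Jerbi et al. Quantum machine learning beyond kernel methods. arXiv:2110.13162, 2021.

[17] X. Wang, H.-X. Tao, R.-B. Wu. Predictive performance of deep quantum data re-uploading models. arXiv:2505.20337, 2025.

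[18] D. Aharonov, M. Ben-Or, R. Impagliazzo, N. Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028, 1996.

[19] M. Ben-Or, D. Gottesman, A. Hassidim. Quantum refrigerator. arXiv:1301.1995, 2013.

[20] M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.* 43, 2014.

[21] E. Fontana, M. S. Rudolph, R. Duncan, I. Rungger, C. Cîrstoiu. Classical simulations of noisy variational quantum circuits. arXiv:2306.05400, 2023.

[22] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

[23] Y. Gu, X. Li, Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025; and A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.

[24] O. Regev, L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. ICALP, 2008.

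[25] A. Rosmanis. Quantum search with noisy oracle. arXiv:2309.14944, 2023.

[26] M. Agarwal, S. Rao, F. Song. Noisy quantum query complexity via fractional block sensitivity. arXiv:2610.00506, 2026.
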